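# Exact logarithmic regret in finite time for communicating MDPs with known dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider average-reward Markov Decision Processes (MDPs) with a known communicating transition function and unknown reward distributions on $[0,1]$. For this problem, Saber, Pesquerel, Maillard and Talebi proved a finite-time logarithmic regret bound, under structural assumptions and with a suboptimal leading constant. The optimal constant $K(\mathbf M)$ has since been attained asymptotically. We give an anytime algorithm whose regret, in every such MDP and at every horizon $T\ge3$, is at most
$$K(\mathbf M)\log T+\mathrm{poly}(n,D,1/\Delta)\sqrt{\log T}\,(\log\log T)^2+O\big((n/\Delta)\log(1/\rho)\big).$$
Here $n$ is the number of state-action pairs, $D$ the diameter, $\Delta$ the gain gap, and $\rho$ the frequency of the rarest optimal pair. No mixing or cover time appears, and optimal policies need not be unique or unichain. We also show that each term is needed: the first exactly, the second up to its prefactor and $(\log\log T)^2$, and the third up to a universal constant. The amortized computation per step is polynomial.

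**Keywords:** Average-reward Markov decision process, known dynamics, instance-optimal regret, finite-time analysis

## 1. Introduction

A learner who knows the dynamics of an MDP but not its rewards faces a structured bandit problem, whose arms are the recurrent classes of the stationary policies. Two features separate it from an ordinary bandit. Changing arm takes time, and playing an arm may reveal some of its rewards very slowly.

Saber et al. (2024) developed this view and proposed the algorithm `IMED-KD`. Their main result (Theorem 13 and Equation (4) there) assumes a unique unichain optimal policy, a local policy-improvement property, and a bound $B$ on certain cover times. The coefficient of $\log T$ in it is of order $(D+B)n/\Delta^2$. Boone and Maillard (2025) later identified the best possible coefficient $K(\mathbf M)$ in communicating MDPs, and Boone (2025) attained $K(\mathbf M)\log T+o(\log T)$. An asymptotic statement does not exclude a remainder that grows with mixing times, and these can be arbitrarily large even when $n$, $D$ and $\Delta$ are fixed. We therefore ask: *with known dynamics, what must be added to $K(\mathbf M)\log T$ to obtain a bound valid for all MDPs and all horizons?*

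**Contributions** We introduce `CERT-KD` and prove the bound displayed in the abstract (Theorem 6), assuming only that the MDP is communicating. Since $K(\mathbf M)\le n/(2\Delta)$, the leading term of Saber et al. (2024) is improved by a factor of order at least $(D+B)/\Delta$. The remainder is polynomial in $n$, $D$ and $1/\Delta$, and rare transitions enter only through $\log(1/\rho)$. Proposition 8 gives a lower bound for each of the three terms.

The proof has three ingredients. An optimistic routine keeps the regret logarithmic and samples all optimal pairs abundantly, without any mixing condition. A sampler follows an invariant measure closely at all times with few detours. A stability lemma shows that exploration plans computed from estimates remain nearly valid, uniformly over reward distributions.

**Related work** Instance-dependent lower bounds originate with Lai and Robbins (1985) and Graves and Lai (1997). For deterministic transitions, Ortner (2010) analyzes optimism over cycles and Tranos and Proutiere (2021) give the lower bound. The results of Boone and Maillard (2025) and Boone (2025) also cover unknown transitions, which we do not treat. They point out that all optimal pairs must be oversampled, and call this co-exploration. The closest finite-time result we know is that of Wagenmaker and Foster (2023), who obtain instance-optimal bounds with polynomial lower-order terms for episodic problems with a unique optimal decision.

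We borrow several ideas. Exploring along an estimated optimal allocation, testing, and falling back on optimism is the scheme of Lattimore and Szepesvári (2017) and Dong and Ma (2023). Degenne et al. (2020) use optimism inside the allocation problem. Clipping at half the gap follows Simchowitz and Jamieson (2019), and super-exponential update schedules go back to Agrawal et al. (1988). Our test uses the dual formula of Honda and Takemura (2010), read as a supermartingale as in Agrawal et al. (2021). The analysis of our sampler adapts the rotor-walk argument of Holroyd and Propp (2010), and its tie to the target frequencies is the Sainte-Laguë apportionment rule with some slack.

**Notations** We write $|x|$ for the sum of the entries of a nonnegative vector, $\mathrm{sp}(f)=\max f-\min f$, and $\|\nu-\nu'\|$ for the supremum distance between distribution functions. A scalar added to a vector is added to each entry. The letter $C$ denotes universal constants, which may change from line to line.

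## 2. Problem formulation

The MDP $\mathbf M$ has $S$ states, a set $\mathcal C$ of $n$ state-action pairs, and a known transition function $\mathbf p$. Playing $c\in\mathcal C$ yields an independent reward from an unknown law $\nu_c$ on $[0,1]$, with mean $m(c)$. We assume that the diameter is finite, and let $D$ be the maximum of $1$ and the diameter. To *travel* to a state means to follow a policy that reaches it in expected time at most $D$.

**Cycles** A vector $x\in\mathbb R_+^{\mathcal C}$ is *invariant* if $\sum_a x(s,a)=\sum_c x(c)\mathbf p(s|c)$ for all $s$. A *cycle* is the stationary law, on pairs, of a recurrent class of a deterministic stationary policy. The cycles are the extreme points of the set of invariant probability vectors (Puterman, 1994, Chapters 8–9). We write $v\subset U$ when the cycle $v$ is supported in $U\subset\mathcal C$.

For $f\in\mathbb R^{\mathcal C}$ let $g(f)=\max_v\langle v,f\rangle$, the maximum being over cycles. The optimal gain is $g^\star=g(m)$, and $\Delta_v=g^\star-\langle v,m\rangle$. Let $Z$ be the union of the supports of the optimal cycles, and set
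$$\Delta=\min\{\Delta_v:\Delta_v>0\},\qquad H=n/\Delta,\qquad \rho=\min_{c\in Z}\ \max_{v:\Delta_v=0}v(c).$$
We assume that some cycle is suboptimal, since otherwise every learner has regret at most $D$. In particular $n\ge2$.

**The online learning problem** At time $t$ the learner plays a pair $c_t$ in the current state and receives $r_t$. The regret is $\mathcal R_{\mathbf M}(T)=Tg^\star-\mathbb E\sum_{t\le T}r_t$. By the next lemma, the regret against the expected reward of any policy exceeds this by at most $D$. The lemma is the usual bias-span argument (Jaksch et al., 2010).

**Lemma 1 (Gaps)** *For every $f\in\mathbb R^{\mathcal C}$ there is $\delta_f:\mathcal C\to[0,2D\,\mathrm{sp}(f)]$ such that $\langle x,\delta_f\rangle=\langle x,g(f)-f\rangle$ for all invariant $x$. Moreover, for any learner and any block of consecutive steps delimited by stopping times and of finite expected length,*
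$$\Big|\mathbb E\sum_{t\in\text{block}}\big(g(f)-f(c_t)-\delta_f(c_t)\big)\Big|\le D\,\mathrm{sp}(f).\tag{1}$$
*This holds conditionally on the history at the start of the block, on which $f$ may depend.*

Write $\delta=\delta_m$. It vanishes on $Z$, so a cycle $v$ is optimal if and only if $v\subset Z$. We call $\sum\delta(c_t)$ the *cost* of a set of steps. By (1), the regret is within $D$ of the expected cost of the first $T$ steps, and a travel has expected cost at most $2D$. The function $f=\Delta\mathbb I_{\mathcal C\setminus Z}-(g^\star-m)$ has $g(f)\le0$ and $\mathrm{sp}(f)\le2$, so over any block
$$\Delta\,\mathbb E\,\#\{t:c_t\notin Z\}\le\mathbb E\sum_t(g^\star-m(c_t))+2D\le\mathbb E\sum_t\delta(c_t)+3D.\tag{2}$$

**The optimal constant** For $\mu\in[0,1)$, let $\mathtt d(\nu,\mu)$ be the infimum of $\mathrm{KL}(\nu,\nu')$ over laws $\nu'$ on $[0,1]$ with mean at least $\mu$. A vector $\mu\in\mathbb R^{\mathcal C}$ is *confusing* if $\mu=m$ on $Z$, $\mu(c)\in[0,1)$ off $Z$, and $g(\mu)>g^\star$. Define
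$$K(\mathbf M)=\inf\Big\{\langle x,\delta\rangle:\ x\text{ invariant},\ \sum_{c\notin Z}x(c)\,\mathtt d(\nu_c,\mu(c))\ge1\text{ for all confusing }\mu\Big\}.\tag{3}$$
This is the known-dynamics form of the program of Boone and Maillard (2025).

**Lemma 2 (Size of the program)** *We have $K(\mathbf M)\le H/2$, and (3) has a minimizer $x^\star$ with $|x^\star|\le H^2$.*

Both lemmas are proved in Appendix A.

## 3. Rarely-switching routines

Our strategy alternates between two routines, analyzed in Appendix B.

**The optimistic routine** This routine has its own clock $t=1,2,\dots$ and uses only the rewards of its own steps. The *level* $\ell_t$ is the least element of $\{16,16^2,\dots\}$ that is at least $\log t$. Clock steps are grouped into *phases*, and a new phase starts whenever the level changes. Between phases the routine may be interrupted. Each phase comes with an active set $U_t\subset\mathcal C$, chosen at its start.

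Let $N_t(c)$ count the plays of $c$ at clock steps before $t$. Let $\bar N_t(c)$ be $N_t(c)$ rounded down to the grid
$$\{0\}\cup\{2^i:\ 1\le 2^i\le\ell_t^5\}\cup\{2^{\lceil(6/5)^k\rceil}:k\ge0\}.$$
Let $\check m_t(c)$ be the mean of the first $\bar N_t(c)$ rewards of $c$ (zero if there are none), and put
$$b_t(c)=\min\Big\{1,\sqrt{\ell_t/\bar N_t(c)}\Big\},\qquad u_t(c)=\mathbb I\{c\in U_t\}\min\{2,\check m_t(c)+2b_t(c)\}.$$
An *episode* starts whenever a phase starts or $\bar N_t$ changes. The routine then picks a cycle maximizing $\langle v,u_t\rangle$, travels to one of its states, and follows it until the episode ends.

A step is *good* if $|\check m_t-m|\le b_t$ and $Z\subset U_t$, and *bad* otherwise. This status is constant within an episode. At good steps,
$$u_t\le m+3b_t\ \text{ on }\mathcal C,\qquad u_t\ge m+b_t\ \text{ on }Z.\tag{4}$$
Define the *excess* $e_t=\mathbb I\{t\text{ good}\}\,(u_t(c_t)-m(c_t)-\Delta/2)_+$.

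**Lemma 3 (Clipping without mixing)** *In a good episode, stopped at clock time $T$ at the latest, the conditional expectations given its start satisfy*
$$\mathbb E\sum_t\big(g(u_t)-u_t(c_t)\big)\le4D,\qquad\mathbb E\sum_t\delta(c_t)\le2\,\mathbb E\sum_te_t+12D.$$

**Proposition 4 (Optimistic routine)** *Suppose that the first $T$ clock steps meet at most $J$ phases and contain at most $\mathfrak b$ bad steps in expectation. Let $E=J+n\log\ell_T$.*

*(a) Surely, $b_t(c)\le\max\big\{(2\ell_t/(N_t(c)+1))^{1/2},(2/(N_t(c)+1))^{1/3}\big\}$ and $\sum_{t\le T}e_t\le36H\ell_T+108H^2$.*

*(b) $\mathbb E\sum_{t\le T}\delta(c_t)\le2\,\mathbb E\sum_{t\le T}e_t+CD(E+\mathfrak b)$.*

*(c) For $\Theta\ge1$,*
$$\mathbb P\Big(\min_{c\in Z}N_{T+1}(c)<\Theta\Big)\le\frac{2\mathfrak b}T+\frac{C\sqrt\Theta}{\rho T}\big(DE+n\sqrt{\ell_T}\,T^{2/3}\big).$$

Part (c) shows that co-exploration needs no separate mechanism.

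**The sampler** Its inputs are an invariant probability vector $x$ and a number $\beta\ge1$. Let $\pi(a|s)\propto x(s,a)$. On the support of $x$, define the positive kernel
$$P(c,(s',a'))=(1-1/\beta)\,\mathbf p(s'|c)\pi(a'|s')+x(s',a')/\beta,$$
which satisfies $xP=x$. The sampler plays pairs $z_1,z_2,\dots$ in the support of $x$, with $z_1$ arbitrary. Let $A(c,c')$ count how often $c'$ has been selected to follow $c$, and let $\mathrm{sc}(c,c')=(2A(c,c')+1)/P(c,c')$. Step $k$ is as follows.

1. Travel to the state of $z_k$ if necessary, play $z_k$, and observe the next state $s'$.
2. With probability $1-1/\beta$ propose $Y=(s',a')$ with $a'\sim\pi(\cdot|s')$. Otherwise propose $Y\sim x$.
3. Select $z_{k+1}=Y$ if $\mathrm{sc}(z_k,Y)\le\min\mathrm{sc}(z_k,\cdot)+\beta x(z_k)$. Otherwise *override* the proposal and select a minimizer of $\mathrm{sc}(z_k,\cdot)$.

The sampler can be paused and resumed.

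**Lemma 5 (Tracking)** *After any number $k$ of steps, the number $A(c)$ of occurrences of $c$ in $z_1,\dots,z_k$ surely satisfies $|A(c)-kx(c)|\le2n^2\beta$. Up to a bounded stopping time $k$, the expected number of travels is at most $2n^2\,\mathbb E[k]/\beta+2n^3\beta$, besides one for each start or resumption.*

## 4. The CERT-KD strategy

**High-level description** `CERT-KD` (certified optimism for known dynamics) runs the optimistic routine and guesses that the pairs it has played very often form $Z$. Between phases it collects separate *probe samples* to certify this guess. When the guess is certified, it becomes the active set.

*Epoch* $\ell$ consists of the clock steps with $\ell_t=\ell$. Let $L_t$ be the least positive multiple of $\sqrt{\ell_t}$ that is at least $\log t$. A phase is a maximal run of clock steps with the same $(\ell_t,L_t)$. Thus the first $T$ steps meet at most $2\sqrt{\ell_T}$ phases.

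We write $Q(c)$, $\hat\nu_c$ and $\hat m(c)$ for the current number, empirical law and mean of all probe samples of $c$. Rewards seen while traveling between probe samples are discarded. A *direct* sample is obtained by traveling to a pair and playing it, at expected cost at most $4D$. Epoch $\ell$ uses
$$\zeta=2^{-\ell^{3/4}},\quad\Theta=\ell/\zeta^2,\quad\gamma=\ell^{-3},\quad\Gamma=\{0,\zeta,\dots,1-\zeta\},\quad\Lambda=\{0,\gamma,\dots,1-\gamma\},$$
the radii $\eta_\ell(N)=\sqrt{3\log(\ell N)/N}$, and the discretized divergence
$$\mathtt d_\ell(\nu,\mu)=\max_{\lambda\in\Lambda}\mathbb E_{X\sim\nu}\,\varphi_{\lambda,\mu}(X),\qquad\varphi_{\lambda,\mu}(X)=\log\Big(1-\lambda+\lambda\frac{1-X}{1-\mu}\Big).$$

**a. Candidate set** At the start of the epoch, let $\hat Z=\{c:N_t(c)\ge\Theta\}$. If $\ell<n^{10}$ or $\hat Z=\mathcal C$, the epoch is *skipped*, meaning that nothing more is probed and $U_t=\mathcal C$ throughout.

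Otherwise, let $\bar m(c)$ be the mean of the first $\Theta$ clock rewards of $c\in\hat Z$, and let $\hat g=g(\bar m\,\mathbb I_{\hat Z})$. Take $\sqrt\ell$ direct samples of every pair and compute
$$\hat\Delta=\hat g-\max_{v\not\subset\hat Z}\langle v,\hat m\rangle.$$
If $\hat\Delta<2n\ell^{-1/10}$, the epoch is skipped. Otherwise set $\hat H=2n/\hat\Delta\in[n,\ell^{1/10}]$ and take $F=\lceil\hat H^3\sqrt\ell\log^2\ell\rceil$ further direct samples of every pair.

Among the vectors $\mu$ equal to $\bar m$ on $\hat Z$ and with values in $\Gamma$ elsewhere, define
$$\mathrm{Alt}^+=\Big\{\mu:\max_{v\not\subset\hat Z}\langle v,\mu\rangle\ge\hat g-2\zeta\Big\},\qquad\mathrm{Alt}^-=\Big\{\mu:\max_{v\not\subset\hat Z}\langle v,\mu\rangle>\hat g+2\zeta\Big\}.$$

**b. Exploration plan** Put $\eta(c)=\eta_\ell(Q(c))$. Let $\omega_c$ be the law on $[0,1]$ whose distribution function is that of $\hat\nu_c$ increased by $\eta(c)$ and capped at one. A *plan* is an invariant $x$ that minimizes $\langle x,\hat g-\hat m-\eta\rangle$ subject to
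$$|x|\le\hat H^2,\qquad\sum_{c\notin\hat Z}x(c)\,\mathtt d_\ell(\omega_c,\mu(c))\ge1-1/\ell\quad\text{for all }\mu\in\mathrm{Alt}^-.\tag{5}$$
If this linear program is infeasible, the plan is $x=0$.

Each plan has its own sampler, with inputs $x/|x|$ and $\beta=\sqrt\ell$. A *chunk* consists of $\lceil\sqrt\ell\,|x|\rceil$ further steps of this sampler, each giving a probe sample. It is empty if $x=0$. The first plan of the epoch is made after step a. A new plan is made after any chunk at whose end some $Q(c)$ has at least doubled since the current plan was made.

**c. Test** In a phase with $L_t=L$, the test *passes* if
$$\sum_{c\notin\hat Z}Q(c)\,\mathtt d_\ell(\hat\nu_c,\mu(c))\ge L+(3n+2)\log\ell\quad\text{for all }\mu\in\mathrm{Alt}^+.\tag{6}$$

**Strategy** Before each phase of an epoch that is not skipped, run chunks as long as the test fails and fewer than $2\sqrt\ell$ chunks have been run in the epoch. Then run the phase, with $U_t=\hat Z$ if the test passes and $U_t=\mathcal C$ otherwise.

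## 5. Regret performances

The only input of `CERT-KD` is $\mathbf p$. The following theorem is proved in Appendix C.

**Theorem 6 (Performance bound of `CERT-KD`)** *There is a universal constant $C$ such that, for every communicating MDP $\mathbf M$ with rewards in $[0,1]$, every initial state and every $T\ge3$,*
$$\mathcal R_{\mathbf M}(T)\le K(\mathbf M)\log T+C\,(DH^4+H^7)\sqrt{\log T}\,(\log\log T)^2+CH\log\frac1\rho,$$
*where $H=n/\Delta$.*

**Remark 7 (Rare transitions)** Let $p_{\min}$ be the least positive transition probability. Each cycle has a state of mass at least $1/S$, from which its other states are reachable within $S-1$ steps. Hence $\rho\ge p_{\min}^{S-1}/S$. So $\log(1/\rho)$ is polynomial in the description length of $\mathbf p$, whereas cover times of policies can be exponential in it.

The next result, proved in Appendix D, addresses the three terms in turn.

**Proposition 8 (Lower bounds)**

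*(a) If a learner has regret $o(T^a)$ for all $a>0$ and all reward laws on $[0,1]$ with dynamics $\mathbf p$, then $\liminf_T\mathcal R_{\mathbf M}(T)/\log T\ge K(\mathbf M)$ for each such $\mathbf M$.*

*(b) There is a five-state MDP $\mathbf M$ with deterministic transitions and the following property. Suppose that, for some $a$, an anytime learner has regret at most $a(\Delta^{-1}\log T)^a$ for all $T\ge3$ and all reward laws with these dynamics. Then*
$$\limsup_T\frac{\mathcal R_{\mathbf M}(T)-K(\mathbf M)\log T}{\sqrt{\log T}}>0.$$

*(c) Fix $k\ge1$ and $\alpha\in(0,1/8]$. For all large $T$ there are MDPs $\mathbf M,\mathbf M_1,\dots,\mathbf M_k$ with common dynamics, $n=2k+1$ and $D\le2$, such that:*

- *each $\mathbf M_i$ has $\Delta\ge\alpha$ and $\rho=1/2$;*
- *$\mathbf M$ has $\Delta\in[\alpha/2,\alpha]$, $\rho=1/(T+k)$ and $K(\mathbf M)=0$;*
- *every learner with $\max_i\mathcal R_{\mathbf M_i}(T)\le\sqrt T$ has $\mathcal R_{\mathbf M}(T)\ge H\log(1/\rho)/1200$, where $H$ and $\rho$ are those of $\mathbf M$.*

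Any anytime learner with a guarantee of the form of Theorem 6 satisfies all three hypotheses. In such a guarantee, therefore, the constant $K(\mathbf M)$, the exponent $1/2$ and the order of the last term cannot be lowered.

## 6. Computational cost

We count real arithmetic operations, including logarithms, roots and random draws. The travel policies are computed once, by solving $S$ stochastic shortest path problems. Each episode and each epoch needs one linear program over invariant probability vectors. There are $O(\sqrt{\log T}+n\log\log T)$ of these up to time $T$.

Steps a–c can be carried out by enumeration. A cycle is determined by its support, so there are at most $2^n$ cycles. The sets $\mathrm{Alt}^\pm$ have at most $2^{n\ell^{3/4}}$ elements, and (5) can be solved by listing its bases. These steps are run only when $n\le\ell^{1/10}$, so they take $2^{O(n^2\ell^{3/4})}=2^{O(\ell^{0.95})}$ operations per epoch. This is at most a universal constant times the $\lfloor e^{\ell/16}\rfloor$ steps already played. Apart from the polynomial-size programs above, the first $T$ steps therefore take $O(nT)$ operations.

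This does not give a polynomial-time evaluation of $K(\mathbf M)$. The enumeration is postponed for exponentially many steps, and the delay has a polynomial price because the regret incurred meanwhile is logarithmic.

## 7. Conclusion

With known dynamics, the optimal logarithmic constant is attainable in every communicating MDP, with a remainder of order $\sqrt{\log T}$ up to iterated logarithms and a logarithmic dependence on rare transitions. The constants are large and we make no claim about practical performance. The best dependence of the second term on $n$, $D$ and $\Delta$ remains open, as does the need for the factor $(\log\log T)^2$.

## Appendix A. Technical lemmas

**Proof of Lemma 1.** Linear programming duality gives a function $h$ on states such that
$$\delta_f(s,a):=g(f)-f(s,a)+h(s)-\sum_{s'}\mathbf p(s'|s,a)h(s')\ge0.$$
The terms in $h$ cancel against invariant vectors, and they telescope in expectation along trajectories. Summing along a travel from $s$ to $s'$ gives $0\le D\,\mathrm{sp}(f)+h(s)-h(s')$. Hence $\mathrm{sp}(h)\le D\,\mathrm{sp}(f)$, and all claims follow. □

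We use the formula of Honda and Takemura (2010): for any law $\nu$ on $[0,1]$ and $\mu<1$,
$$\mathtt d(\nu,\mu)=\max_{\lambda\in[0,1]}\mathbb E_\nu\,\varphi_{\lambda,\mu}(X).$$

**Lemma 9 (Divergences)** *Let $\nu$ have mean $a$, and let $\mu\in[0,1)$.*

*(i) $\mathtt d(\nu,\mu)$ does not decrease if $\mu$ increases or if $\nu$ decreases stochastically.*

*(ii) If $\mu\ge a$, then $\mathtt d(\nu,\mu)\ge\max\{2(\mu-a)^2,\ (1-a)\log\frac1{1-\mu}-1\}$.*

*(iii) $\mathtt d(\nu,\mu+\gamma(1-\mu))\le\mathtt d(\nu,\mu)+2\gamma$, and $\mathtt d-2\gamma\le\mathtt d_\ell\le\mathtt d$.*

*(iv) $|\mathtt d_\ell(\nu,\mu)-\mathtt d_\ell(\nu',\mu)|\le\|\nu-\nu'\|\log\frac1{\gamma(1-\mu)}$.*

**Proof.** (i) follows from the definition and the fact that $\varphi_{\lambda,\mu}$ is nonincreasing.

(ii) By data processing, $\mathtt d(\nu,\mu)$ is at least the Bernoulli divergence $\mathrm{kl}(a,\mu)$, which satisfies both bounds.

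(iii) Mixing $\nu'$ with the point mass at $1$, in proportions $1-\gamma$ and $\gamma$, increases $\mathrm{KL}(\nu,\nu')$ by at most $-\log(1-\gamma)\le2\gamma$. For $\lambda\in[0,1]$, the point $\lambda'=\gamma\lceil(1-\gamma)\lambda/\gamma\rceil\in\Lambda$ satisfies $\lambda'\ge(1-\gamma)\lambda$ and $1-\lambda'\ge(1-\gamma)(1-\lambda)$. Hence $\varphi_{\lambda',\mu}\ge\varphi_{\lambda,\mu}-2\gamma$.

(iv) For $\lambda\in\Lambda$, the function $\varphi_{\lambda,\mu}$ is monotone with values in $[\log\gamma,\log\frac1{1-\mu}]$. Integrate by parts. □

**Proof of Lemma 2.** Removing optimal cycles from a decomposition of $x$ changes neither the objective nor the constraints of (3). We may thus restrict to the cone $\mathcal X$ generated by the suboptimal cycles, on which $\langle x,\delta\rangle\ge\Delta|x|$.

The uniformly random policy has a positive stationary law, so every pair outside $Z$ lies on a suboptimal cycle. Hence $\frac1{2\Delta}\sum_{c\notin Z}\log x(c)-\langle x,\delta\rangle$ has a maximizer $x$ on $\mathcal X$. Optimality under scaling gives $\langle x,\delta\rangle\le H/2$. Optimality in the direction of a suboptimal cycle $v$ gives $\sum_{c\notin Z}v(c)/x(c)\le2\Delta\Delta_v\le2\Delta_v^2$.

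Let $\mu$ be confusing and $\langle v,\mu\rangle>g^\star$. Then $v$ is suboptimal. By Cauchy–Schwarz, $v(c)^2\le v(c)$ and Lemma 9(ii),
$$\Delta_v^2\le\sum_{c\notin Z}\frac{v(c)^2}{x(c)}\sum_{c\notin Z}x(c)(\mu(c)-m(c))_+^2\le\Delta_v^2\sum_{c\notin Z}x(c)\,\mathtt d(\nu_c,\mu(c)).$$
So $x$ is feasible and $K(\mathbf M)\le H/2$. By compactness, (3) has a minimizer in $\mathcal X$, of mass at most $K(\mathbf M)/\Delta\le H^2$. □

## Appendix B. Analysis of the two routines

**Proof of Lemma 3.** Let $u\in[0,2]^{\mathcal C}$ be the reward vector of the episode. The initial travel contributes at most $2D$ to the first sum. Afterwards $\delta_u(c_t)=0$, so by (1) the rest contributes at most $2D$.

Let $e=(u-m-\Delta/2)_+$ and $f=(g^\star-m)-2(g(u)-u)-2e$. For an optimal cycle, $\langle v,f\rangle\le0$ because $\langle v,u\rangle\le g(u)$. For a suboptimal cycle, we use $g(u)\ge g^\star$, which follows from (4), and $e\ge u-m-\Delta/2$. They give $\langle v,f\rangle\le\Delta-\Delta_v\le0$. Thus $g(f)\le0$.

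Up to an additive constant, $f$ equals $2\min(u,m+\Delta/2)-m\in[-1,2]$. So (1) gives $\mathbb E\sum f(c_t)\le3D$. Finally, sum the identity
$$\delta=\big(\delta-(g^\star-m)\big)+f+2(g(u)-u)+2e$$
over the episode. The first three terms contribute at most $D+3D+8D$. □

**Proof of Proposition 4.** (a) Write $N=N_t(c)$ and $\bar N=\bar N_t(c)$. The case $N=0$ is clear. If $1\le\bar N<\ell_t^5$, the next grid point is $2\bar N$, so $N+1\le2\bar N$. If $\bar N\ge\ell_t^5$, the next grid point is at most $2\bar N^{6/5}$, so $b_t(c)\le\bar N^{-2/5}\le(2/(N+1))^{1/3}$. By (4), the total excess of one pair is then at most
$$\int_0^\infty\Big[\big(3\sqrt{2\ell_T/y}-\tfrac\Delta2\big)_++\big(3(2/y)^{1/3}-\tfrac\Delta2\big)_+\Big]dy=\frac{36\ell_T}\Delta+\frac{108}{\Delta^2}.$$

(b) Each $\bar N_t(c)$ is nondecreasing and takes at most $C\log\ell_T$ values up to time $T$. So there are at most $CE$ episodes. Apply Lemma 3 to the good ones, and use $\delta\le2D$ at bad steps.

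(c) Let $V=\sum_{t\le T,\ t\text{ good}}(g(u_t)-g^\star)$, a sum of nonnegative terms. Write
$$g(u_t)-g^\star=(g(u_t)-u_t)+(u_t-m)+(m-g^\star)$$
and evaluate at $c_t$. Lemma 3, (4), (1) and part (a) give
$$\mathbb EV\le CDE+3\,\mathbb E\sum_{t\le T}b_t(c_t)\le C\big(DE+n\sqrt{\ell_T}\,T^{2/3}\big).$$
Suppose that $N_{T+1}(c)<\Theta$ for some $c\in Z$. Then $b_t(c)\ge\Theta^{-1/2}$ for all $t\le T$. Some optimal cycle has $v(c)\ge\rho$, so (4) gives $g(u_t)-g^\star\ge\rho\Theta^{-1/2}$ at every good step. Hence either half of the steps are bad, or $V\ge\rho T/(2\sqrt\Theta)$. Apply Markov's inequality to both events. □

**Proof of Lemma 5.** *Transition counts.* Fix $c$, and write $q=P(c,\cdot)$ and $y=\min\mathrm{sc}(c,\cdot)$. The number $y$ never decreases. A pair is selected only when its score is within $\beta x(c)$ of the minimum. Therefore, at all times,
$$q(c')y-1\le2A(c,c')\le q(c')(y+\beta x(c))+1.$$
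Summing over $c'$ gives $y-n\le2A(c)\le y+\beta x(c)+n$. So $\mathrm{err}(c,c')=A(c,c')-A(c)P(c,c')$ satisfies
$$2|\mathrm{err}(c,c')|\le(\beta x(c)+n)P(c,c')+1.\tag{7}$$

*Poisson equation.* Fix a pair $o$ in the support of $x$. Let $f=\mathbb I_o-x(o)$ and $h=\sum_{i\ge0}P^if$. Since $\mathrm{sp}(P^if)\le(1-1/\beta)^i$ and $\langle x,P^if\rangle=0$, the series converges, $\mathrm{sp}(h)\le\beta$, and $h-Ph=f$. We claim that
$$x(c)P(c,c')\,|h(c')-h(c)|\le1.\tag{8}$$
Changing the signs of $h$ and $f$ if needed, assume $h(c')\ge h(c)$, and let $\psi=(h-h(c))_+$. Where $\psi=0$ we have $P\psi-\psi\ge0$. Elsewhere $P\psi-\psi\ge Ph-h\ge-1$. At $c$ we have $P\psi-\psi\ge P(c,c')(h(c')-h(c))$. Since $\langle x,P\psi-\psi\rangle=0$, the claim follows.

*Visit counts.* The rows of $\mathrm{err}$ sum to zero, so
$$A(o)-kx(o)=h(z_1)-h(z_{k+1})+\sum_{c,c'}\mathrm{err}(c,c')\big(h(c')-h(c)\big).$$
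Use (8) for the term $\beta x(c)P(c,c')$ of (7), and $\mathrm{sp}(h)\le\beta$ for the other terms. The right side is then at most $\beta+\frac32n^2\beta\le2n^2\beta$ in absolute value.

*Travels.* Apart from starts and resumptions, a travel can only follow an override or a proposal drawn from $x$. The latter occurs $\mathbb E[k]/\beta$ times on average.

The quantity $\Psi_c=\sum_{c'}A(c,c')^2/P(c,c')-A(c)^2$ starts at zero and is nonnegative by Cauchy–Schwarz. A step that plays $c$ and selects $c'$ increases it by $\mathrm{sc}(c,c')-2A(c)-1$. The proposal has law $P(c,\cdot)$, so its expected score is at most $2A(c)+n$. An override lowers the score by at least $\beta x(c)$. Hence the expected number of overrides at $c$ is at most
$$\min\Big\{1,\frac n{\beta x(c)}\Big\}\,\mathbb EA(c)\le\frac{n\,\mathbb E[k]}\beta+2n^2\beta.$$
Summing over $c$ completes the proof. □

## Appendix C. Finite-time analysis of `CERT-KD`

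### C.1. Notations

For each pair we draw in advance two independent sequences of rewards, one for clock steps and one for probe samples. This defines $\bar m(c)$ for every pair, and the empirical law $\hat\nu_{c,N}$ of the first $N$ probe samples for every $N$.

Epoch $\ell$ is *accurate* if $|\bar m-m|\le\zeta$ on $\mathcal C$ and $\|\hat\nu_{c,N}-\nu_c\|\le\eta_\ell(N)$ for all $c$ and $N$. Hoeffding's inequality and the bound $\mathbb P(\|\hat\nu_{c,N}-\nu_c\|>y)\le2e^{-2Ny^2}$ (Massart, 1990) give, for $\ell\ge n^{10}$,
$$\mathbb P(\text{epoch }\ell\text{ is not accurate})\le2ne^{-2\ell}+3n\ell^{-6}\le C\ell^{-5}.\tag{9}$$

Let $\ell_0=C_0H^{10}$, where $C_0$ is a sufficiently large universal constant. Epoch $\ell$ is *regular* if $\ell\ge\ell_0$, it is accurate, and $\hat Z=Z$.

By the caps on $\hat H$ and on the number of chunks, at most $\ell^2$ probe samples are taken up to the end of epoch $\ell$. Hence
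$$\eta(c)\le3\sqrt{\log\ell/Q(c)}\le3\ell^{-1/4}\sqrt{\log\ell},$$
and an epoch has at most $4n\log\ell$ plans. For $\ell\ge\ell_0$, both $\zeta$ and $\eta(c)$ are at most $\Delta/8$.

The *weight* $w_i$ of plan $x_i$ is $\sqrt\ell$ times the number of its chunks run so far. The weights of one epoch sum to at most $2\ell$. We write $\xi_i=\langle x_i,\eta_i\rangle$, where $\eta_i$ denotes the radii used for that plan.

### C.2. Reliability of the candidate set

**Lemma 10 (Soundness)** *The expected total number of bad steps is at most $Cn$.*

**Proof.** By Hoeffding's inequality and a union bound over the grid, $|\check m_t-m|\le b_t$ fails with probability at most $2n(1+\log_2t)/t^2$. This sums to at most $Cn$.

Suppose now that $Z\not\subset U_t$ in a phase $(\ell,L)$, and that $|\bar m-m|\le\zeta$. Then the test passed and $Z\not\subset\hat Z$. Let $m^\circ$ be $m$ rounded down to $\Gamma$, and let $\mu$ equal $\bar m$ on $\hat Z$ and $m^\circ$ elsewhere. Some optimal cycle $v\not\subset\hat Z$ has $\langle v,\mu\rangle\ge g^\star-\zeta\ge\hat g-2\zeta$. So $\mu\in\mathrm{Alt}^+$.

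For fixed $(\lambda_c)\in\Lambda^{\mathcal C}$, the product of $\exp\varphi_{\lambda_c,m^\circ(c)}(X)$ over the successive probe samples $(c,X)$ is a nonnegative supermartingale, because $m^\circ\le m$. By (6), taking $\lambda_c=0$ on $\hat Z$, one of these $\ell^{3n}$ supermartingales has reached $e^L\ell^{3n+2}$. Ville's inequality bounds the probability of this by $e^{-L}\ell^{-2}$.

The phase has at most $e^L$ steps, and the epoch has at most $\sqrt\ell$ phases and $e^\ell$ steps. So an epoch contributes at most $\ell^{-3/2}+2ne^{-\ell}$ such bad steps in expectation, which sums to at most $Cn$. □

**Lemma 11 (Identification)**

*(a) Let epoch $\ell\ge\ell_0$ be accurate. If it is not skipped, then $Z\subset\hat Z$ and $\hat H\le4H$. If it is regular, then it is not skipped and $\hat H\ge H$.*

*(b) $\mathbb P(\hat Z\not\subset Z)\le C\ell^{-5}$ for $\ell\ge\ell_0+D$.*

*(c) $\mathbb P(Z\not\subset\hat Z)\le C\ell^{-5}$ for $\ell\ge\ell_1:=\ell_0+D+96\log(1/\rho)$.*

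**Proof.** (a) If $Z\not\subset\hat Z$, then $\hat\Delta\le\zeta+3\ell^{-1/4}\sqrt{\log\ell}<2n\ell^{-1/10}$, and the epoch is skipped. If $Z\subset\hat Z\ne\mathcal C$, then $|\hat g-g^\star|\le\zeta$ and every cycle $v\not\subset\hat Z$ is suboptimal. Thus $\hat\Delta\ge\Delta/2\ge2n\ell^{-1/10}$. If $\hat Z=Z$, which differs from $\mathcal C$, then also $\hat\Delta\le2\Delta$.

(b) The epoch is preceded by $\tau=\lfloor e^{\ell/16}\rfloor$ clock steps. By Proposition 4 and Lemma 10, their expected cost is at most $C\ell^2$. Applying (2) to each phase, at most $C\ell^3$ of them lie outside $Z$ in expectation. Markov's inequality gives the bound $C\ell^3/\Theta$.

(c) Proposition 4(c) at time $\tau$ bounds the probability by $C\ell^32^{\ell^{3/4}}e^{-\ell/48}/\rho$. Since $1/\rho\le e^{\ell/96}$, this is at most $C\ell^{-5}$. □

### C.3. Stability of the plans

The divergence $\mathtt d(\nu,\mu)$ is very sensitive to $\nu$ when $\mu$ is close to one. The next proof shows that, whenever this matters, one pair is so informative that a few extra samples of it offset the error.

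**Lemma 12 (Stability)** *Let $x$ be a plan of a regular epoch $\ell$, with radii $\eta$. Put $\xi=\langle x,\eta\rangle$ and $\varepsilon=24\xi/\Delta+\ell^{-1/2}$.*

*(a) Program (5) is feasible, and $\langle x,\delta\rangle\le K(\mathbf M)+2\xi+1/\ell$.*

*(b) Let $\mu$ equal $m$ on $Z$, take values in $[0,1)$ elsewhere, and satisfy $\langle v,\mu\rangle\ge g^\star-4\zeta$ for some cycle $v\not\subset Z$. If $\|\nu'_c-\nu_c\|\le\eta(c)$ for all $c$, then*
$$\sum_{c\notin Z}(x(c)+\varepsilon)\,\mathtt d(\nu'_c,\mu(c))\ge1-\frac2\ell-24\xi\Big(\log\ell+\frac1\Delta\Big).$$

**Proof.** (a) We have $|\hat g-g^\star|\le\zeta$. So replacing $\bar m$ by $m$ turns each element of $\mathrm{Alt}^-$ into a confusing vector. The law $\omega_c$ is stochastically smaller than $\nu_c$, so Lemma 9 gives $\mathtt d_\ell(\omega_c,\cdot)\ge\mathtt d(\nu_c,\cdot)-2\gamma$. Since $|x^\star|\le\hat H^2$ and $2\gamma\hat H^2\le1/\ell$, the vector $x^\star$ satisfies (5). Moreover,
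$$g^\star-m-2\eta-\zeta\le\hat g-\hat m-\eta\le g^\star-m+\zeta.$$
Optimality of $x$ then gives $\langle x,\delta\rangle\le K(\mathbf M)+2\xi+2\zeta\hat H^2$, and $2\zeta\hat H^2\le1/\ell$.

(b) The cycle $v$ is suboptimal, so $\sum_{c\notin Z}v(c)(\mu(c)-m(c))\ge\Delta-4\zeta\ge\Delta/2$. Hence some $c_0\notin Z$ has $v(c_0)(\mu(c_0)-m(c_0)-\Delta/4)\ge\Delta/(4n)$. In particular,
$$v(c_0)\ge1/(4H),\qquad\mu(c_0)\ge m(c_0)+\Delta/4.$$
Let $\kappa=-\log(1-\mu(c_0))$ and $\sigma=\ell^{-4}e^{-\kappa}$. The mean of $\nu'_{c_0}$ is at most $\mu(c_0)-\Delta/8$, so Lemma 9(ii) yields
$$\mathtt d(\nu'_{c_0},\mu(c_0))\ge\Delta\kappa/8-1.\tag{10}$$

*Case $\sigma\le8\zeta$.* Then $\kappa\ge\ell^{3/4}/2$. By (10), the term of $c_0$ alone is at least $\ell^{-1/2}(\Delta\ell^{3/4}/16-1)\ge1$.

*Case $\sigma>8\zeta$.* Build $\mu'$ from $\mu$ in three steps.

1. Raise $\mu(c_0)$ by $\gamma e^{-\kappa}$. This increases $\langle v,\cdot\rangle$ by at least $\gamma e^{-\kappa}/(4H)\ge2\sigma$.
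2. Cap the other coordinates outside $Z$ at $1-\sigma$. This loses at most $\sigma$.
3. Round the coordinates outside $Z$ down to $\Gamma$, and replace $m$ by $\bar m$ on $Z$. This loses at most $\zeta$.

Thus $\langle v,\mu'\rangle\ge g^\star+\sigma-5\zeta>\hat g+2\zeta$, so $\mu'\in\mathrm{Alt}^-$. Outside $Z$ we have $1-\mu'(c)\ge\sigma$ and $\|\omega_c-\nu'_c\|\le3\eta(c)$. Parts (i), (iii) and (iv) of Lemma 9 give
$$\mathtt d(\nu'_c,\mu(c))+2\gamma\ge\mathtt d_\ell(\nu'_c,\mu'(c))\ge\mathtt d_\ell(\omega_c,\mu'(c))-3\eta(c)(\kappa+7\log\ell).$$
Multiplying by $x(c)$, summing, and using (5), we obtain
$$\sum_{c\notin Z}x(c)\,\mathtt d(\nu'_c,\mu(c))\ge1-2/\ell-3\xi\kappa-21\xi\log\ell.$$
By (10), $\varepsilon\,\mathtt d(\nu'_{c_0},\mu(c_0))\ge3\xi\kappa-24\xi/\Delta$. Adding the last two inequalities cancels $\kappa$ and proves the claim. □

### C.4. Probing in regular epochs

**Lemma 13 (Regular epochs)** *In a regular epoch, $U_t=Z$ at all steps. Moreover, the plans of regular epochs, with their weights at clock time $T\ge3$, surely satisfy*
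$$\sum_iw_i\langle x_i,\delta\rangle\le K(\mathbf M)\log T+CH^3\sqrt{\ell_T}\log^2\ell_T.$$

**Proof.** Consider a regular epoch $\ell$ at any moment between chunks. Let $Q_i$ be the counts when plan $i$ was made, and $A_i$ the counts of the samples it has produced. Lemma 5 gives
$$A_i\ge w_ix_i-2n^2\sqrt\ell.$$
No count had doubled before the latest chunk of the plan, so $A_i\le Q_i+\sqrt\ell\hat H^2+1$. Since $Q_i\ge F$, it follows that $w_ix_i\le2Q_i$. Therefore
$$w_i\xi_i\le3\sqrt{2\log\ell}\sum_c\sqrt{w_ix_i(c)}\le3\hat H\sqrt{2nw_i\log\ell}.$$
Cauchy–Schwarz over the at most $4n\log\ell$ plans of the epoch gives
$$\sum_iw_i\xi_i\le CnH\sqrt\ell\log\ell.\tag{11}$$
With $\varepsilon_i$ as in Lemma 12, we deduce
$$\sum_i\big(w_i\varepsilon_i+2n^2\sqrt\ell\big)\le CH^3\sqrt\ell\log\ell\le F,$$
where the last step uses $\hat H\ge H$ and $\ell\ge C_0$. So the probe counts of the epoch are at least $F+\sum_iA_i\ge\sum_iw_i(x_i+\varepsilon_i)$.

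Now consider a test in a regular epoch $\ell$. Let $W$ be the current total weight of the plans of all regular epochs. Take $\mu\in\mathrm{Alt}^+$ and replace $\bar m$ by $m$ on $Z$. The resulting vector satisfies the hypothesis of Lemma 12(b) for every regular epoch $\ell'\le\ell$, because $\zeta$ decreases with the level. The current laws $\hat\nu_c$ are admissible choices of $\nu'_c$, because epoch $\ell'$ is accurate and $\eta_{\ell'}(N)$ decreases in $N$.

Sum Lemma 12(b) with the weights $w_i$, and use (11) in each epoch. The errors form a geometrically dominated sum over levels. Replacing $\mathtt d$ by $\mathtt d_\ell$ loses at most $2\gamma\ell^2\le1$. We obtain
$$\sum_{c\notin Z}Q(c)\,\mathtt d_\ell(\hat\nu_c,\mu(c))\ge W-CH^2\sqrt\ell\log^2\ell.$$
So the test can fail only if $W\le L+CH^2\sqrt\ell\log^2\ell$. This is less than $2\ell$ when $C_0$ is large. Thus the test never fails with the chunk budget exhausted, and $U_t=Z$.

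A chunk is run only after a failed test, and $L_t\le\log t+\sqrt{\ell_t}$. At clock time $T$ we therefore have $W\le\log T+CH^2\sqrt{\ell_T}\log^2\ell_T$. Lemma 12(a), (11) and $K(\mathbf M)\le H/2$ complete the proof. □

### C.5. Proof of Theorem 6

The first $T$ real steps are contained in the first $T$ clock steps and the probing that precedes them. Since $\delta\ge0$, the regret is at most $D$ plus the expected cost of all these steps. Put $G=\sqrt{\ell_T}\log^2\ell_T$. We will use
$$\min\{\ell_0+D,\ \ell_T\}\le C(H^5+\sqrt D)\sqrt{\ell_T}.\tag{12}$$

*Clock steps.* In a regular epoch, $u_t=0$ outside $Z$ by Lemma 13. On $Z$ we have $N_t\ge\Theta$, so $b_t\le\Delta/6$ by Proposition 4(a). Hence $e_t=0$ throughout the epoch.

An epoch $\ell\ge\ell_1$ fails to be regular with probability at most $C\ell^{-5}$, by (9) and Lemma 11. Its total excess is at most $C\ell^2$. The epochs $\ell<\ell_1$ have total excess at most $36H\min\{\ell_1,\ell_T\}+108H^2$. By Proposition 4(b), Lemma 10 and (12), the expected cost of the clock steps is at most
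$$C(DH+H^6)G+CH\log(1/\rho).$$

*Probing overhead.* Set $\hat H=0$ in skipped epochs. For $\ell<\ell_0$ we have $\hat H\le\ell^{1/10}\le CH$. For $\ell\ge\ell_0$, Lemma 11(a) gives $\hat H\le4H$ outside the event in (9). Thus $\mathbb E\hat H^4\le CH^4$ in every epoch.

The first direct samples of an epoch have expected cost at most $4Dn\sqrt\ell$. Condition on the history once they are taken, and suppose that the epoch is not skipped.

- The further direct samples have expected cost at most $4DnF$.
- There are at most $2\sqrt\ell$ chunks, $4n\log\ell$ plans and $3\ell\hat H^2$ sampler steps. By Lemma 5, their travels have expected cost at most $CD\hat H^4\sqrt\ell\log\ell$.
- By Lemma 5 and $\langle x_i,\delta\rangle\le|x_i|$, the samples of plan $i$ cost at most $w_i\langle x_i,\delta\rangle+w_i/\sqrt\ell+4Dn^3\sqrt\ell$.

Summing over epochs, the expected cost of probing is at most
$$\mathbb E\sum_iw_i\langle x_i,\delta\rangle+CDH^4G.$$

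*Planned cost.* Regular epochs contribute at most $K(\mathbf M)\log T+CH^3G$ to the last sum, by Lemma 13. Any other epoch contributes at most $2\ell\hat H^2$.

For $\ell<\ell_0+D$, these contributions total at most $CH^2(H^5+\sqrt D)\sqrt{\ell_T}$ in expectation, by (12). An epoch $\ell\ge\ell_0+D$ that is neither regular nor skipped is inaccurate or has $\hat Z\not\subset Z$, by Lemma 11(a). This has probability at most $C\ell^{-5}$, so such epochs contribute at most $C$ in total.

Adding the three parts and using $\ell_T\le16\log T$ proves the theorem. □

## Appendix D. Lower bounds (Proof of Proposition 8)

Consider two MDPs with the same dynamics and reward laws $\nu,\nu'$. Let $N(c)$ count the plays of $c$ up to time $T$. For any event $\mathcal E$ determined by time $T$, the Bretagnolle–Huber inequality and the chain rule give
$$\sum_c\mathbb E[N(c)]\,\mathrm{KL}(\nu_c,\nu'_c)\ge-\log\big(2\mathbb P(\mathcal E)+2\mathbb P'(\mathcal E^c)\big).\tag{13}$$

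**Part (a).** This is the standard change of measure (Graves and Lai, 1997; Boone and Maillard, 2025), included to match definition (3).

Let $\mu$ be confusing. Take $\nu'=\nu$ on $Z$, and elsewhere take laws with means at least $\mu(c)$ and $\mathrm{KL}(\nu_c,\nu'_c)<\infty$. Let $Z'$ be the set of optimal pairs for $\nu'$, and let $V,V'$ count the steps outside $Z,Z'$ respectively.

The two optimal gains differ, so no cycle is supported in $Z\cap Z'$. Hence every cycle puts mass at least some $\kappa>0$ outside this set. The function $h$ from the proof of Lemma 1, for $f=\mathbb I_{Z\cap Z'}$, shows that $V+V'$ is at least $\kappa T-D$ plus a martingale with bounded increments. By Chebyshev's inequality, $\mathbb P'(V+V'\le\kappa T/2)=O(1/T)$.

Let $\mathcal E=\{V\ge\kappa T/4\}$. By (2) and Markov's inequality, $\mathbb P(\mathcal E)+\mathbb P'(\mathcal E^c)=o(T^{a-1})$ for all $a>0$. So the left side of (13) is at least $(1-o(1))\log T$.

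Add to $\mathbb E[N]$ the expected counts of a travel back to the initial state. The result is invariant. Removing the optimal cycles from a decomposition of it leaves an invariant $x_T$ with
$$x_T\ge\mathbb E[N]\ \text{ off }Z,\qquad\Delta|x_T|\le\langle x_T,\delta\rangle\le\mathcal R_{\mathbf M}(T)+D.$$
If the lower limit in the statement is finite, $x_T/\log T$ has a limit point along a sequence attaining it. This point does not depend on $\mu$ or $\nu'$, so it is feasible for (3). □

**Part (b).** Take a ring $1\to2\to3\to4\to1$, a detour $2\to5\to1$, and a loop at state $5$. The initial state is $1$. The edge $1\to2$ and the loop always pay $0$, and the other edges always pay $1$. The three cycles have gains $3/4$, $2/3$ and $0$. Only the loop can be made better than the ring, so $K(\mathbf M)=3/(4\log4)$.

Let $N_s$ and $J_s$ count the plays of the loop and the entries into state $5$ during the first $4^s$ steps. Then
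$$\mathcal R_{\mathbf M}(4^s)-K(\mathbf M)\log4^s\ge\tfrac34\,\mathbb E[N_s-s]+\tfrac14\,\mathbb EJ_s-C.\tag{14}$$

For large $s$, let $\mathbb P'$ give the loop a Bernoulli law of mean $3/4+1/s$. The gap is then $1/s$. The hypothesis and (2) give $\mathbb P'(N_s\le s)\le s^{O(1)}4^{-s}$. For integers $j\le s$, considering the runs in which the first $j$ loop rewards are zero gives
$$\mathbb P'(N_s\le j)\ge(1/4-1/s)^j\,\mathbb P(N_s\le j)\ge4^{-j}\,\mathbb P(N_s\le j)/C.$$
So there is $b$ such that $\mathbb P(N_s\le s-b\log s)\le s^{-2}$ for large $s$.

Suppose that the left side of (14) is at most $o(\sqrt s)$. For even $L$ and $L/2<s\le L$, put $Y_s=N_s-s+b\log L$. The negative part of $Y_s$ has mean at most one. Thus (14) gives $\mathbb E(Y_s)_+=o(\sqrt L)$ uniformly in $s$, and $\mathbb EJ_L=o(\sqrt L)$. With probability tending to one,
$$\min_sY_s\ge0,\qquad J_L\le\sqrt L,\qquad N_L\le L^2,\qquad\sum_sY_s\le L^{3/2}/100.$$
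On this event, each stay in state $5$ meets at most two of the windows $(4^s,4^{s+1}]$ with $s>L/2$. So $(N_s)$ consists of at most $3\sqrt L$ constant runs. Along a run of length $r$, the sequence $Y_s$ decreases by one at each step and stays nonnegative, so it sums to at least $r(r-1)/2$. Cauchy–Schwarz gives $\sum_sY_s\ge L^{3/2}/24-L$, a contradiction for large $L$. □

**Part (c).** The states are $0,1,\dots,k$, and the initial state is $0$. The actions of $\mathbf M$ are as follows.

- In state $0$, `stay` pays a Bernoulli$(3/4)$ reward. It moves to each $i\ge1$ with probability $1/T$, and otherwise remains at $0$.
- In state $0$, `go`$_i$ pays $1$ and moves to $i$.
- In state $i$, `back`$_i$ pays a Bernoulli$(1/2-2\alpha)$ reward and moves to $0$.

In $\mathbf M_i$, the mean of `back`$_i$ is $1/2+2\alpha$ instead.

In $\mathbf M$, the cycle of `stay` has gain in $[3/4-k/T,\,3/4]$, and the other cycles have gain $3/4-\alpha$. For large $T$, the only pairs outside $Z$ are the `go`$_i$, which already pay $1$. Hence no vector is confusing and $K(\mathbf M)=0$. In $\mathbf M_i$, the cycle formed by `go`$_i$ and `back`$_i$ is optimal, with gain $3/4+\alpha$. The stated values of $\Delta$ and $\rho$ follow.

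Let $G_i$ count the plays of `go`$_i$. In $\mathbf M$ this action has $\delta=2\Delta\ge\alpha$, so
$$\mathcal R_{\mathbf M}(T)\ge\alpha\sum_i\mathbb EG_i-2.$$
We may assume $\mathcal R_{\mathbf M}(T)\le\sqrt T$, since otherwise the claim holds for large $T$. Then $\mathbb P(G_i>T/4)=O(T^{-1/2})$.

Each play of `back`$_i$ follows `go`$_i$ or `stay`. So $G_i\le T/4$ forces at least $T/4$ steps outside the optimal pairs of $\mathbf M_i$. By (2), this has probability $O(T^{-1/2})$ under $\mathbf M_i$.

In $\mathbf M$, the action `back`$_i$ is played at most $\mathbb EG_i+1$ times in expectation, and $\mathrm{kl}(1/2-2\alpha,1/2+2\alpha)\le86\alpha^2$. So (13) gives $\mathbb EG_i\ge\log T/(172\alpha^2)-O(1)$. For large $T$,
$$\mathcal R_{\mathbf M}(T)\ge\frac{k\log(T+k)}{200\,\alpha}\ge\frac{H\log(1/\rho)}{1200},$$
because $H\le6k/\alpha$. □
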